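# Acceleration in Convex Bilevel Optimization with VIP and CFPP Constraints: Pseudomonotone Constraints Preserve It, Quasimonotone Constraints Do Not

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the convex bilevel optimization problem constrained by a variational inequality problem (VIP) and a common fixed point problem (CFPP) in a Hilbert space. We assume that the smooth part of the inner objective has a Lipschitz gradient and that a common solution exists. The question is how many gradient evaluations give inner error $\varepsilon$ and constraint residual $\delta$. Suppose that the VIP operator is Lipschitz, pseudomonotone on the whole space and evaluated exactly, and that the mappings are nonexpansive. Then the optimal number $O(\varepsilon^{-1/2})$ suffices for every $\delta$, and a randomized version needs only $O(\delta^{-6})$ constraint evaluations on average. For a smooth strongly convex outer objective, a restarted version converges strongly, almost surely, to the bilevel solution, with inner error $o(1/n^2)$ after an expected $O(n)$ evaluations in total. In contrast, suppose that the operator is only quasimonotone, or a mapping is only quasi-nonexpansive. Then in infinite dimension every method needs $\Omega(\varepsilon^{-1/2}\min\{\varepsilon^{-1/2},\delta^{-1}/\ln\delta^{-1}\})$ gradient evaluations, however large its budget of constraint evaluations. This bound is tight up to the logarithm for smooth inner objectives.

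**Keywords:** convex bilevel optimization; pseudomonotone operator; quasimonotone operator; nonexpansive mapping; acceleration; oracle complexity

**MSC:** 65K15; 90C25; 90C60; 47H05; 47H09

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $P_C$ be the projection onto $C$. For $A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) asks for $p\in C$ with $\langle Ap,y-p\rangle\ge0$ for all $y\in C$. Its solution set is $\mathrm{VI}(C,A)$. The common fixed point problem (CFPP) asks for a point fixed by given mappings $T_1,\dots,T_N:\mathcal H\to\mathcal H$. For a convex function $\Phi=f+g$ with infimum $\Phi_*$, put

$$K=\mathrm{VI}(C,A)\cap\bigcap_{i=1}^N\mathrm{Fix}(T_i),\qquad \Omega=K\cap\operatorname{argmin}\Phi .$$

The convex bilevel optimization problem with VIP and CFPP constraints is

$$\min_{x\in\Omega}\omega(x),\tag{1}$$

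where $\omega$ is strongly convex.

Zeng, Ceng, Zheng and Wang [1] studied (1) for Lipschitz pseudomonotone $A$ and nonexpansive $T_i$. Their method combines extragradient steps [2,3], a viscosity step as in [4], a line search and two inertial steps. They proved strong convergence when $\|A\cdot\|$ is weakly sequentially lower semicontinuous on $C$, and gave no rate. Inertia is meant to make a method faster, and without constraints it yields the optimal rate $O(1/n^2)$ [5]. We ask whether this rate survives the constraints in (1).

Accelerated methods are known for convex bilevel problems without such constraints [6,7]. Rates are also known for optimization over the solutions of monotone problems [8,9]. For a pseudomonotone VIP alone, the extragradient method reaches residual $\delta$ in $O(\delta^{-2})$ steps [10]. That estimate, like the corresponding one in [1], uses pseudomonotonicity only through the Minty inequality

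$$\langle Ay,y-p\rangle\ge0\qquad\forall y\in C.\tag{2}$$

For this reason such methods extend to quasimonotone operators [11,12], and in a similar way to quasi-nonexpansive mappings [13]. We show that these classes differ sharply once acceleration is required.

Let $\nabla f$ be $L$-Lipschitz and $A$ be $L_A$-Lipschitz. Set $B=A/(2L_A)$ and

$$\mathrm{res}(x)=\max\Big\{\|x-P_C(x-Bx)\|,\ \max_i\|x-T_ix\|\Big\}.$$

Call $x$ an *$(\varepsilon,\delta)$-solution* if $\Phi(x)-\Phi_*\le\varepsilon$ and $\mathrm{res}(x)\le\delta$. Let $x_0$ be the starting point. Suppose that some $p\in\Omega$ satisfies (2), $\|x_0-p\|\le R$ and $\|Bp\|\le R$; the last bound is automatic if $C=\mathcal H$. Write

$$a=R\sqrt{L/\varepsilon},\qquad b=R/\delta .$$

Our results are as follows.

1. **Acceleration survives pseudomonotone constraints.** If $A$ is pseudomonotone on $\mathcal H$ and the $T_i$ are nonexpansive, then $\lceil2a\rceil$ evaluations of $\nabla f$ give an $(\varepsilon,\delta)$-solution. A randomized version succeeds with probability at least $1/2$ and uses $O(b^6)$ constraint evaluations on average, independently of $\varepsilon$ (Corollary 1). Order $a$ is necessary even without constraints [14].
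2. **It is compatible with strong convergence.** If, in addition, $\nabla\omega$ is Lipschitz, a restarted version converges strongly to the solution of (1), almost surely, with inner error $o(1/n^2)$. No weak continuity property of $A$ is needed (Theorem 2).
3. **Acceleration fails just outside this class.** If $A$ is only quasimonotone, or $T_1$ is only quasi-nonexpansive, then in $\ell^2$ every method needs order $a\min\{a,b/\ln b\}$ gradient evaluations. The same holds for pseudomonotone $A$ evaluated with an arbitrarily small absolute error (Theorem 3). With exact evaluations and $g=0$, order $a\min\{a,b\}$ suffices in the two wider classes (Proposition 1).

When $b/\ln b\ge a$, the lower bound has order $LR^2/\varepsilon$, which is the cost of the plain gradient method. To our knowledge, these are the first accelerated rate for (1) and the first separation between pseudomonotone and quasimonotone constraints in gradient complexity.

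The difficulty is that an accelerated method outputs an average of points that may lie far apart. For a nonmonotone operator, an average of points with small residual can have a large residual. Our main tool is a finite test that either cuts a point off from $K$ by a fixed margin or accepts it, and for which all averages of accepted points have small residual.

Several ingredients are borrowed. The margin argument behind the test adapts the analysis of normalized gradient steps for quasiconvex functions, which goes back to Nesterov (see [15]). The test is combined with Haugazeau's two-half-space construction (see [16]), the accelerated scheme of [17], and an inner loop modeled on Lan's gradient sliding [18]. The lower bound uses chain functions with flat zones, as in [19,20].

Section 2 collects the tools. Section 3 presents and analyzes the algorithms. Section 4 proves the lower bound and its near-tightness. Section 5 specializes the method to the LASSO.

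## 2. Preliminaries

We write $t_+=\max\{t,0\}$. An operator $A:\mathcal H\to\mathcal H$ is

(i) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$, for all $x,y\in\mathcal H$;

(ii) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$, for all $x,y\in\mathcal H$.

A mapping $T$ is *nonexpansive* if it is $1$-Lipschitz. It is *quasi-nonexpansive* if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\mathrm{Fix}(T)$.

**Lemma 1** ([21]). *Let $A$ be continuous and pseudomonotone. A point $p\in C$ lies in $\mathrm{VI}(C,A)$ if and only if (2) holds. In particular, $\mathrm{VI}(C,A)$ is closed and convex.*

**Lemma 2** ([22]). *Let $T:\mathcal H\to\mathcal H$ be nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 3.** *Let $B$ be $\frac12$-Lipschitz and $x\in\mathcal H$. Put $w=P_C(x-Bx)$, $r=\|x-w\|$ and $\xi=x-w-(Bx-Bw)$. Then*

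$$\|\xi\|\le\tfrac32r,\qquad\langle\xi,x-w\rangle\ge\tfrac12r^2,\qquad\langle\xi,y-w\rangle\le\langle Bw,y-w\rangle\quad\forall y\in C .$$

*If the $T_i$ are nonexpansive, then $\mathrm{res}$ is $2$-Lipschitz.*

**Proof.** The first two inequalities follow from $\|Bx-Bw\|\le r/2$. The third is the projection inequality $\langle x-Bx-w,y-w\rangle\le0$. For the last claim, write $x-P_C(x-Bx)=(I-P_C)(x-Bx)+Bx$ and recall that $I-P_C$ is nonexpansive. Each $I-T_i$ is also $2$-Lipschitz. □

## 3. Convergence Analysis

Throughout this section we assume the following.

**(H1)** $f:\mathcal H\to\mathbf R$ is convex with $L$-Lipschitz gradient, $g$ is proper, convex and lower semicontinuous, and $\Phi_*>-\infty$.

**(H2)** $A$ is $L_A$-Lipschitz and pseudomonotone on $\mathcal H$, the $T_i$ are nonexpansive, and $K\ne\emptyset$.

Fix a radius $\rho>0$ and an integer $J\ge4$.

**Procedure 1** (test of a point $v$).

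*Step 1.* If $\|v-T_iv\|>\rho/\sqrt J$ for some $i$, take the first such $i$ and return the half-space $\{x:\|x-T_iv\|\le\|x-v\|\}$.

*Step 2.* Otherwise put $s=\rho/(\sqrt2J)$ and $y_0=P_Cv$, and compute

$$y_{t+1}=P_C(y_t-s\nu_t),\qquad 0\le t<J^2 .$$

Here $\nu_t=Ay_t/\|Ay_t\|$, with $\nu_t=0$ if $Ay_t=0$. If $\|y_t-v\|\ge\rho$ for some $t\le J^2$, take the first such $t$ and return the half-space $\{x:\|x-y_t\|^2\le\|x-v\|^2+\rho^2/2\}$. Otherwise *accept* $v$.

**Procedure 2** (the mapping $U$). Given $u$, put $v^0=u$. If Procedure 1 accepts $v^j$, output $Uu=v^j$. If it returns a half-space $H_j$, continue with

$$v^{j+1}=P_{H_j\cap G_j}u,\qquad G_j=\{x:\langle u-v^j,x-v^j\rangle\le0\}.$$

This projection onto at most two half-spaces has a closed form.

**Algorithm 1.**

*Initial step.* Choose $x_0\in\mathcal H$ and $n\ge1$. Put $M=\lceil J/n\rceil$ and choose a probability $\pi\in[J/(nM),1]$. Set

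$$\alpha_k=\frac k{2L},\qquad\Gamma_k=\frac{k(k+1)}{4L},\qquad z_0=v_{0,M}=x_0 .$$

*Iterative steps.* For $k=1,\dots,n$:

*Step 1.* Put $q_k=(\Gamma_{k-1}x_{k-1}+\alpha_kz_{k-1})/\Gamma_k$ and $v_{k,0}=v_{k-1,M}$. Evaluate $\nabla f(q_k)$.

*Step 2.* For $t=1,\dots,M$, compute

$$u_{k,t}=\mathrm{prox}_{\frac{\alpha_k}{M+1}g}\Big(\frac{z_{k-1}+Mv_{k,t-1}-\alpha_k\nabla f(q_k)}{M+1}\Big).$$

Independently of the past, set $v_{k,t}=Uu_{k,t}$ with probability $\pi$, and $v_{k,t}=u_{k,t}$ otherwise.

*Step 3.* Put $z_k=\frac1M\sum_{t=1}^Mu_{k,t}$ and $x_k=(\Gamma_{k-1}x_{k-1}+\alpha_kz_k)/\Gamma_k$.

With $\pi=1$ the algorithm is deterministic.

**Lemma 4.** *Procedure 2 terminates, and:*

*(i) $\|Uu-p\|^2\le\|u-p\|^2-\|u-Uu\|^2$ for all $p\in K$;*

*(ii) it executes Step 2 of Procedure 1 at most $1+16\|u-Uu\|^2/\rho^2$ times, and Step 1 at most $1+16J\|u-Uu\|^2/\rho^2$ times.*

**Proof.** A half-space returned in Step 1 contains $K$ by nonexpansiveness. Its distance from $v$ is $\|v-T_iv\|/2\ge\rho/(4\sqrt J)$.

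In Step 2, let $p\in K$. By (2), $\|y_{t+1}-p\|^2\le\|y_t-p\|^2+s^2$. Since $\|y_0-p\|\le\|v-p\|$ and $J^2s^2=\rho^2/2$, the returned half-space contains $p$. Each of its points $x$ satisfies

$$2\langle y_t-v,x-v\rangle\ge\|y_t-v\|^2-\tfrac12\rho^2\ge\tfrac12\|y_t-v\|^2 .$$

So its distance from $v$ is at least $\rho/4$.

We have $G_0=\mathcal H$, and $H_j\cap G_j\subset G_{j+1}$ by the projection inequality. By induction $K\subset G_j$, that is,

$$\|v^j-p\|^2+\|v^j-u\|^2\le\|u-p\|^2\qquad\forall p\in K .$$

Since $v^{j+1}\in H_j\cap G_j$, we also have

$$\|v^{j+1}-u\|^2\ge\|v^j-u\|^2+\mathrm{dist}(v^j,H_j)^2 .$$

These two inequalities and the distance bounds give termination, (i) and (ii). □

The next lemma is the only place where pseudomonotonicity is used beyond Lemma 1.

**Lemma 5.** *Let $v$ be accepted, let $w\in C$, and put $d=\|v-w\|+\rho$. Then there is $y\in C$ with*

$$\|y-v\|\le\rho,\qquad\langle Bw,y-w\rangle\le\frac{4d}{J}\big(\|Bw\|+d\big).$$

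**Proof.** Since $v$ is accepted, every $y_t$ satisfies $\|y_t-v\|<\rho$ and $\|y_t-w\|<d$. Put $\eta=4d/J\le d$ and $w_t=w+\eta\nu_t$. We claim that

$$\langle Bw_t,y_t-w_t\rangle\le0\quad\text{for some }t<J^2.\tag{3}$$

Suppose not. If $\langle By_t,w_t-y_t\rangle\ge0$ for some $t<J^2$, pseudomonotonicity would give (3). Hence $\langle By_t,y_t-w_t\rangle>0$ for all $t<J^2$. Thus $\nu_t$ is a unit vector and $\langle\nu_t,y_t-w\rangle>\eta$. As $w\in C$, it follows that

$$\|y_{t+1}-w\|^2\le\|y_t-w\|^2-2s\eta+s^2 .$$

Summing over $t$ gives

$$4\sqrt2\,\rho d=2J^2s\eta\le\tfrac12\rho^2+\|y_0-w\|^2-\|y_{J^2}-w\|^2\le\tfrac12\rho d+2\rho\cdot2d .$$

This is false because $4\sqrt2>9/2$. So (3) holds for some $t$, and for this $t$,

$$\begin{aligned}\langle Bw,y_t-w\rangle&=\langle Bw_t,y_t-w_t\rangle+\langle Bw_t,w_t-w\rangle+\langle Bw-Bw_t,y_t-w\rangle\\&\le\eta\big(\|Bw\|+\tfrac12\eta\big)+\tfrac12\eta d\le\eta\big(\|Bw\|+d\big).\end{aligned}$$

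Take $y=y_t$. □

The conclusion of Lemma 5 is affine in $y$, so it can be averaged.

**Lemma 6.** *Let $\bar v=\sum_l\lambda_lv_l$ be a finite convex combination of accepted points.*

*(i) For $w\in C$, put $\Delta=\rho+(\sum_l\lambda_l\|v_l-w\|^2)^{1/2}$. Then there is $y\in C$ with*

$$\|y-\bar v\|\le\rho,\qquad\langle Bw,y-w\rangle\le\frac{4\Delta}J\big(\|Bw\|+\Delta\big).$$

*(ii) Suppose that $p\in K$, $\sum_l\lambda_l\|v_l-p\|^2\le2D^2$ and $\max\{\|Bp\|,\rho\}\le D$. Then*

$$\mathrm{res}(\bar v)\le3\rho+18D/\sqrt J .$$

**Proof.** (i) Apply Lemma 5 to each $v_l$ and average the resulting points with weights $\lambda_l$. The numbers $d_l=\|v_l-w\|+\rho$ satisfy $\sum_l\lambda_ld_l\le(\sum_l\lambda_ld_l^2)^{1/2}\le\Delta$, which gives the bound.

(ii) Let $w,r,\xi$ be as in Lemma 3 with $x=\bar v$. We have $\|\bar v-p\|\le\sqrt2D$ and $p=P_C(p-Bp)$, so $\|w-p\|\le\frac32\sqrt2D$. Therefore $\Delta\le5D$ and $\|Bw\|\le3D$. With $y$ from (i), Lemma 3 gives

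$$\tfrac12r^2-\tfrac32r\rho\le\langle\xi,y-w\rangle\le\langle Bw,y-w\rangle\le160D^2/J .$$

Hence $r\le3\rho+18D/\sqrt J$.

For the mappings we use the identity

$$\sum_l\lambda_l\|v_l-x\|^2=\sum_l\lambda_l\|v_l-\bar v\|^2+\|\bar v-x\|^2 .$$

With $x=p$ it gives $\sum_l\lambda_l\|v_l-\bar v\|\le\sqrt2D$. Now take $x=T_i\bar v$. Acceptance and nonexpansiveness give $\|v_l-T_i\bar v\|\le\rho/\sqrt J+\|v_l-\bar v\|$, so

$$\|\bar v-T_i\bar v\|^2\le\frac{\rho^2}J+\frac{2\sqrt2\rho D}{\sqrt J}\le\Big(\rho+\frac{\sqrt2D}{\sqrt J}\Big)^2 .\qquad\square$$

**Lemma 7.** *Let $p\in K\cap\operatorname{dom}g$ and $E_k=\frac1M\sum_t\|u_{k,t}-p\|^2$. For every outcome of the random choices and $1\le k\le n$,*

$$\Gamma_k\big(\Phi(x_k)-\Phi(p)\big)+\tfrac12E_k+\tfrac12\|v_{k,M}-p\|^2+\tfrac12\sum_{j\le k}\sum_t\|u_{j,t}-v_{j,t}\|^2\le\|x_0-p\|^2.\tag{4}$$

**Proof.** Put $E_0=\|x_0-p\|^2$, so that $\|z_k-p\|^2\le E_k$ for all $k\ge0$. Let

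$$\phi_k(u)=f(q_k)+\langle\nabla f(q_k),u-q_k\rangle+g(u).$$

Then $\phi_k\le\Phi$. The point $u_{k,t}$ minimizes the $(M+1)$-strongly convex function

$$\alpha_k\phi_k(u)+\tfrac12\|u-z_{k-1}\|^2+\tfrac M2\|u-v_{k,t-1}\|^2 .$$

Comparing with $p$ and dropping a nonnegative term, we obtain

$$\alpha_k\phi_k(u_{k,t})+\tfrac12\|u_{k,t}-z_{k-1}\|^2+\tfrac{M+1}2\|u_{k,t}-p\|^2\le\alpha_k\Phi(p)+\tfrac12E_{k-1}+\tfrac M2\|v_{k,t-1}-p\|^2 .$$

By Lemma 4(i), both choices of $v_{k,t}$ satisfy $\|u_{k,t}-p\|^2\ge\|v_{k,t}-p\|^2+\|u_{k,t}-v_{k,t}\|^2$. Averaging over $t$ and using convexity gives

$$\begin{aligned}&\alpha_k\phi_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2+\tfrac12E_k+\tfrac12\|v_{k,M}-p\|^2+\tfrac12\sum_t\|u_{k,t}-v_{k,t}\|^2\\&\qquad\le\alpha_k\Phi(p)+\tfrac12E_{k-1}+\tfrac12\|v_{k-1,M}-p\|^2 .\end{aligned}\tag{5}$$

Next, $\Gamma_k=\Gamma_{k-1}+\alpha_k$, $L\alpha_k^2\le\Gamma_k$ and $x_k-q_k=\alpha_k(z_k-z_{k-1})/\Gamma_k$. The descent inequality for $f$ and the convexity of $\phi_k$ give

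$$\Gamma_k\Phi(x_k)\le\Gamma_{k-1}\Phi(x_{k-1})+\alpha_k\phi_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2,\tag{6}$$

where the first term on the right is absent for $k=1$. Add (5) and (6), and sum over the iterations. □

**Theorem 1.** *Assume (H1) and (H2). Let $p\in K\cap\operatorname{dom}g$, and let $D$ satisfy*

$$D^2\ge\|x_0-p\|^2+\Gamma_n\big(\Phi(p)-\Phi_*\big),\qquad D\ge\max\{\|Bp\|,\rho\}.\tag{7}$$

*Then Algorithm 1 has the following properties.*

*(i) For every outcome, $\Phi(x_n)-\Phi(p)\le\dfrac{4L\|x_0-p\|^2}{n(n+1)}$.*

*(ii) $\mathbb E\,\mathrm{res}(x_n)\le3\rho+22D/\sqrt J$.*

*(iii) It evaluates $\nabla f$ exactly $n$ times and a proximity operator of $g$ at most $n+J$ times. In expectation, it evaluates each of $A$ and $P_C$ at most $(J^2+1)(\pi nM+32D^2/\rho^2)$ times, and each $T_i$ at most $\pi nM+32JD^2/\rho^2$ times.*

**Proof.** Part (i) follows from (4). By (4) and (7), every outcome also satisfies

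$$E_k\le2D^2\quad(1\le k\le n),\qquad\sum_{k,t}\|u_{k,t}-v_{k,t}\|^2\le2D^2.\tag{8}$$

The expected number of calls to $U$ is $\pi nM$, and $nM\le n+J$. So (iii) follows from (8) and Lemma 4(ii).

For (ii), write $x_n=\sum_{k,t}\lambda_{k,t}u_{k,t}$. The weights $\lambda_{k,t}=\alpha_k/(M\Gamma_n)$ sum to one and are at most $2/(nM)$. Define

$$\bar v=\sum_{k,t}\lambda_{k,t}Uu_{k,t},$$

whether or not the algorithm computes $Uu_{k,t}$. By Lemma 4(i) and (8), $\sum_{k,t}\lambda_{k,t}\|Uu_{k,t}-p\|^2\le2D^2$. So Lemma 6(ii) applies to $\bar v$.

The point $u_{k,t}$ depends only on earlier random choices. Hence $\mathbb E\|u_{k,t}-v_{k,t}\|^2=\pi\,\mathbb E\|u_{k,t}-Uu_{k,t}\|^2$, and (8) gives

$$\mathbb E\|x_n-\bar v\|^2\le\frac2{nM}\sum_{k,t}\mathbb E\|u_{k,t}-Uu_{k,t}\|^2\le\frac{4D^2}{\pi nM}\le\frac{4D^2}J.\tag{9}$$

Since $\mathrm{res}$ is $2$-Lipschitz, (ii) follows. □

**Corollary 1.** *Assume (H1) and (H2). Let $p\in\Omega$ satisfy $\|x_0-p\|\le R$ and $\|Bp\|\le R$, and let $a,b\ge1$. Run Algorithm 1 with*

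$$n=\lceil2a\rceil,\qquad J=\lceil2500b^2\rceil,\qquad\rho=R/\sqrt J .$$

*It uses $\lceil2a\rceil$ gradients and $O(a+b^2)$ proximal steps.*

*(i) If $\pi=J/(nM)$, then $x_n$ is an $(\varepsilon,\delta)$-solution with probability at least $1/2$. The expected number of evaluations is $O(b^6)$ for $A$ and $P_C$, and $O(b^4)$ for each $T_i$.*

*(ii) If $\pi=1$, then $x_n$ is an $(\varepsilon,\delta)$-solution. The corresponding numbers are $O(ab^4+b^6)$ and $O(a+b^4)$.*

*All implied constants are absolute.*

**Proof.** Condition (7) holds with $D=R$. Theorem 1 gives $\Phi(x_n)-\Phi_*\le\varepsilon$, the bound $\mathbb E\,\mathrm{res}(x_n)\le25R/\sqrt J\le\delta/2$, and the counts. For (i), apply Markov's inequality. □

**Remark 1.** Theorem 1 does not require $\Omega\neq\emptyset$. Suppose that $p$ merely minimizes $\Phi$ over $K$, with finite value, and $\|x_0-p\|\le R$. Then $\lceil2a\rceil$ gradients still give $\Phi(x_n)\le\min_K\Phi+\varepsilon$ and residual at most $\delta$. It suffices to take $\pi=1$ and to use $D$ from (7) in place of $R$ when choosing $J$ and $\rho$.

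We now turn to problem (1), under one more assumption.

**(H3)** $\Omega\ne\emptyset$, and $\omega:\mathcal H\to\mathbf R$ is $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient.

By Lemmas 1 and 2, $\Omega$ is closed and convex. So (1) has a unique solution $x^*$, and

$$\langle\nabla\omega(x^*),x-x^*\rangle\ge0\qquad\forall x\in\Omega.\tag{10}$$

**Algorithm 2.**

*Initial step.* Choose $X_0\in\mathcal H$ and an integer $n_1\ge\sqrt{32L_\omega/\sigma}$.

*Iterative steps.* For $j=1,2,\dots$, put

$$n_j=2^{j-1}n_1,\qquad\beta_j=\frac{32L}{\sigma n_j^2},\qquad J_j=\lceil4n_j^{1/3}\rceil,\qquad\rho_j=J_j^{-1/2}.$$

Run Algorithm 1 from $X_{j-1}$ with $f+\beta_j\omega$ in place of $f$ and $2L$ in place of $L$. Use the parameters $n_j,J_j,\rho_j$ and the smallest admissible $\pi$. Call the output $X_j$.

**Theorem 2.** *Assume (H1)–(H3). Then, almost surely,*

$$\|X_j-x^*\|\to0\qquad\text{and}\qquad\Phi(X_j)-\Phi_*=o(n_j^{-2}).$$

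*Moreover, $\mathbb E\,\mathrm{res}(X_j)=O(n_j^{-1/6})$. Computing $X_j$ takes fewer than $2n_j$ evaluations of each of $\nabla f$ and $\nabla\omega$, and an expected $O(n_j)$ evaluations of all other operators. The implied constants depend on the problem.*

**Proof.** Since $\beta_jL_\omega\le L$, Theorem 1 applies to each stage, conditionally on the earlier stages. The final weight $\Gamma^{(j)}=n_j(n_j+1)/(8L)$ of stage $j$ satisfies $4/\sigma\le\beta_j\Gamma^{(j)}\le8/\sigma$. Put $d_j=\|X_j-x^*\|$. Theorem 1(i) with $p=x^*$ and the strong convexity of $\omega$ give, for every outcome,

$$\frac{\Phi(X_j)-\Phi_*}{\beta_j}+\frac\sigma2d_j^2\le\frac\sigma4d_{j-1}^2-\langle\nabla\omega(x^*),X_j-x^*\rangle.\tag{11}$$

**Claim 1.** *One nonrandom $D$ satisfies (7), with $p=x^*$, in all stages.*

By (11) and Young's inequality, $\frac34d_j^2\le\frac12d_{j-1}^2+4\|\nabla\omega(x^*)\|^2/\sigma^2$. So $\{d_j\}$ has a nonrandom bound. In addition, $\rho_j\le1$ and

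$$\Gamma^{(j)}\big[(\Phi+\beta_j\omega)(x^*)-\inf(\Phi+\beta_j\omega)\big]\le\frac8\sigma\big(\omega(x^*)-\inf\omega\big).$$

This proves the claim. The residual bound and the counts now follow from Theorem 1(ii) and (iii), because $J_j^3=O(n_j)$.

**Claim 2.** *Almost surely, every weak cluster point of $\{X_j\}$ lies in $\Omega$.*

Let $\bar v_j$ be the point $\bar v$ of stage $j$ from the proof of Theorem 1. By (9), $\sum_j\mathbb E\|X_j-\bar v_j\|^2<\infty$. Hence $X_j-\bar v_j\to0$ almost surely. Fix such an outcome, and let $X_j\rightharpoonup\tilde x$ along a subsequence. Then $\bar v_j\rightharpoonup\tilde x$ along it too.

By Lemma 6(ii) and Lemma 2, $\tilde x$ is fixed by every $T_i$. Now fix $w\in C$. In Lemma 6(i) we have $\Delta\le1+\sqrt2D+\|w-x^*\|$. So there are $y_j\in C$ with $\|y_j-\bar v_j\|\le\rho_j$ and $\langle Bw,y_j-w\rangle\le O(1/J_j)$. Passing to the limit gives $\tilde x\in C$ and $\langle Aw,w-\tilde x\rangle\ge0$. By Lemma 1, $\tilde x\in\mathrm{VI}(C,A)$. Finally, (11) gives $\Phi(X_j)\to\Phi_*$, so $\tilde x$ minimizes $\Phi$ by weak lower semicontinuity.

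**Claim 3.** *The two almost sure limits hold.*

By Claim 2 and (10), $\liminf_j\langle\nabla\omega(x^*),X_j-x^*\rangle\ge0$. Then (11) gives $\limsup_jd_j^2\le\frac12\limsup_jd_j^2$, so $d_j\to0$. The right side of (11) therefore tends to zero, and $\Phi(X_j)-\Phi_*=o(\beta_j)$. □

## 4. Lower Complexity Bounds

In the lower bound, $\mathcal H=C=\ell^2$, $x_0=0$, $g=0$ and $N=1$. A *method* knows $L,L_A,R,\varepsilon,\delta$ and may use a random seed. An *objective query* at $x$ returns $f(x)$ and $\nabla f(x)$. A *constraint query* returns $Ax$ and $T_1x$. The queries and the output are arbitrary measurable functions of the seed and the earlier answers.

**Theorem 3.** *Let $a\ge200$ and $b\ge2000$. Consider a method that makes at most*

$$10^{-5}\,a\,\min\{a,\ b/\ln b\}$$

*objective queries and at most $n'$ constraint queries, where $n'$ is any positive integer. For each of the following types there is an instance on which, with probability at least $3/4$, the output is not an $(\varepsilon,\delta)$-solution.*

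*(i) $T_1=I$, and $A$ is $L_A$-Lipschitz and quasimonotone.*

*(ii) $A=0$, and $T_1$ is $5$-Lipschitz and quasi-nonexpansive.*

*(iii) $T_1=I$, and $A$ is $L_A$-Lipschitz and pseudomonotone, but its values are returned with an error no larger than an arbitrary prescribed positive tolerance.*

*In each instance, $f$ is convex with $L$-Lipschitz gradient, and some $p\in\Omega$ satisfies (2), $Ap=0$ and $\|p\|\le R$.*

The instance consists of $m$ chains of length $\ell$. Only objective queries move along a chain. The constraint reveals the start of the next chain only after the end of the current one has been reached.

**Parameters.** Put

$$k=\Big\lfloor\frac{\min\{a,b/\ln b\}}{200}\Big\rfloor\ge1,\qquad m=k^2,\qquad\ell=\Big\lfloor\frac a{80k}\Big\rfloor\ge2,$$

$$d=\frac R{\sqrt{12}\,k},\qquad\mu=\frac d{4\ln(em)},\qquad\tau=\frac d{16\ell^{3/2}} .$$

Then $\mu\le d/4$ and $\tau<d/4$. Since $ek\le b$, we have $k\ln(em)\le2k\ln b\le b/100$. Consequently,

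$$\mu>6\delta,\qquad m\ell\ge\frac{ka}{160}>10^{-5}a\min\{a,b/\ln b\}.\tag{12}$$

**The objective.** Let $e_{j,i}$, for $1\le j\le m$ and $0\le i\le\ell$, be orthonormal vectors to be chosen later. Write $x_{j,i}=\langle x,e_{j,i}\rangle$. Call $h_j(x)=x_{j,0}$ the *head* and $t_j(x)=x_{j,\ell}$ the *tail* of chain $j$. With $c_0=c_\ell=\ell^{-1/2}$ and $c_i=1$ otherwise, define

$$f(x)=\frac L8\sum_{j=1}^m\sum_{i=1}^\ell\big(c_{i-1}x_{j,i-1}-c_ix_{j,i}-2\tau\big)_+^2 .$$

The linear map that forms these differences has norm at most $2$. So $f$ is convex with $L$-Lipschitz gradient. Let

$$p=\sum_{j,i}\frac{2d}{c_i\sqrt\ell}\,e_{j,i}.$$

Then $f(p)=0=\min f$, $h_j(p)=2d$ for all $j$, and $\|p\|^2<12md^2=R^2$.

**The direction field.** Put

$$s_j(x)=\exp\frac{d-h_j(x)}\mu,\qquad S_j=s_1+\dots+s_j,\qquad S_0=0,$$

$$V_j=\min\{S_j,1\}-\min\{S_{j-1},1\},\qquad V=\sum_jV_je_{j,0},\qquad\hat V=V/\|V\| .$$

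Here $V_1>0$, so $\hat V$ is defined everywhere. Let $\Lambda=\sum_jV_j=\min\{S_m,1\}$, and define

$$\theta_0=\mu(1+\ln\Lambda)_+,\qquad\theta=\min\Big\{\theta_0,\ \min_j\big(\max\{d-h_j,\ t_j-d/4\}\big)_+\Big\},\qquad W=\theta\hat V .$$

The function $\mu\ln S_m$ is $1$-Lipschitz. Hence $\theta_0$ and $\theta$ are $1$-Lipschitz, and $0\le\theta\le\theta_0\le\mu$. The zero set of $\theta_0$ is $Z=\{x:S_m(x)\le1/e\}$. It contains $p$, since $S_m(p)=m(em)^{-4}$.

**Lemma 8.** *(i) The operator $-V$ is pseudomonotone.*

*(ii) $\langle\hat V(x),q-x\rangle\ge\theta_0(x)$ for all $x\notin Z$ and $q\in Z$.*

*(iii) If $\vartheta:\mathcal H\to[0,\mu]$ is $1$-Lipschitz, then $\vartheta\hat V$ is $3$-Lipschitz.*

*(iv) If $f(x)\le\varepsilon$ and $|t_m(x)|\le\tau$, then $\theta(x)=\mu$.*

**Proof.** Put $\chi_j=V_j/s_j$. The vector $\chi(x)$ consists of ones, then at most one entry in $(0,1)$, then zeros. So any two such vectors are comparable coordinatewise. If $\Lambda(x)<1$, all entries of $\chi(x)$ equal one. Jensen's inequality with weights $V_j(x)/\Lambda(x)$ gives

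$$\sum_j\chi_j(x)s_j(y)\ge\Lambda(x)\exp\Big(-\frac{\langle V(x),y-x\rangle}{\mu\Lambda(x)}\Big).\tag{13}$$

(i) Suppose that $\langle V(x),y-x\rangle\le0$ and $\langle V(y),x-y\rangle<0$. By (13),

$$\sum_j\chi_j(x)s_j(y)\ge\Lambda(x),\qquad\sum_j\chi_j(y)s_j(x)>\Lambda(y).$$

If $\chi(y)\le\chi(x)$, the second inequality gives $\Lambda(y)<\Lambda(x)\le1$. Then both vectors consist of ones, and the first inequality gives $\Lambda(y)\ge\Lambda(x)$, a contradiction.

Otherwise $\chi(x)\le\chi(y)$ and $\chi(x)\ne\chi(y)$. The first inequality then gives $\Lambda(x)<\Lambda(y)\le1$. So $\chi(x)$ consists of ones, which is again a contradiction.

(ii) For $y=q$, the left side of (13) is at most $S_m(q)\le1/e$. Hence $\langle V(x),q-x\rangle\ge\Lambda(x)\theta_0(x)$. It remains to note that $\Lambda\ge\|V\|$.

(iii) On the region $S_{j-1}\le1\le S_j$ we have $V=\sum_{i<j}s_ie_{i,0}+(1-S_{j-1})e_{j,0}$. On the region $S_m\le1$ we have $V=\sum_is_ie_{i,0}$. On its own region, each of these smooth maps has derivative of norm at most $2\|V\|/\mu$. Along any line, $V$ is locally Lipschitz, and its derivative agrees almost everywhere with that of an active formula. Therefore $\hat V$ is $(2/\mu)$-Lipschitz, and (iii) follows.

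(iv) Summing along chain $j$ and using the Cauchy–Schwarz inequality gives

$$h_j-t_j\le2\tau\ell^{3/2}+\ell\sqrt{8\varepsilon/L}\le\frac d8+\frac{\sqrt{96}}{80}d\le\frac d4 .$$

Thus $\max\{d-h_j,t_j-d/4\}\ge\max\{d-h_j,h_j-d/2\}\ge d/4\ge\mu$ for every $j$. Moreover $h_m\le\tau+d/4<d$. So $S_m>1$ and $\theta_0(x)=\mu$. □

**Lemma 9.** *Consider a method that makes fewer than $m\ell$ objective queries and a bounded number of queries to $W$. The vectors $e_{j,i}$ can be chosen from any given infinite orthonormal sequence so that the output $x$ satisfies $|t_m(x)|\le\tau$ with probability at least $7/8$.*

**Proof.** List the vectors in lexicographic order as $e_1,\dots,e_Q$, where $Q=m(\ell+1)$. Say that $x$ has *progress at most $r$* if $|\langle x,e_i\rangle|\le\tau$ for all $i>r$. Let $\Pi_r$ be the projection onto $\mathrm{span}\{e_1,\dots,e_r\}$. Let $f_r$ be the sum of those terms of $f$ that involve only $e_1,\dots,e_{r+1}$.

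Suppose that $x$ has progress at most $r$, and that $r$ is not the index of a tail. We need two facts.

(a) *$f(x)=f_r(x)$ and $\nabla f(x)=\nabla f_r(x)$.* Every other term involves two coordinates of modulus at most $\tau$. It therefore vanishes at $x$ together with its gradient.

(b) *$W(x)=W(\Pi_rx)$, and this vector can be computed from $x$ and $e_1,\dots,e_r$.* Let $r$ belong to chain $j$, so that $|t_j|\le\tau<d/4$. If $h_j\ge d$, then $\theta=0$. If $h_j<d$, then $S_j>1$. In that case $\theta_0=\mu$, and $V$ involves only the heads of chains $1,\dots,j$. In the formula for $\theta$, chain $j$ contributes $d-h_j$, and each later chain contributes at least $d-\tau\ge\mu$. So the coordinates after the $r$th play no role.

We may assume that exactly $n<m\ell$ objective queries are made. For $0\le i\le n$, let *phase $i$* consist of the points produced after the $i$th objective answer, up to and including the next objective query or the output. Put $r_i=1+i+\lfloor i/\ell\rfloor$. No $r_i$ is the index of a tail, and $r_n<Q$.

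We choose the vectors while simulating the method. In phase $i$, answer each query to $W$ by $W(\Pi_{r_i}x)$, and answer the objective query using $f_{r_i}$. The points of phases $0,\dots,i$ then depend only on the seed and on $e_1,\dots,e_{r_i}$.

Choose $e_1$ arbitrarily. After phase $i$, choose the vectors $e_r$ with $r_i<r\le r_{i+1}$. After phase $n$, choose all remaining vectors. An orthonormal sequence converges weakly to zero, and only finitely many random points have been produced at each of these moments. So each new $e_r$ can be chosen to satisfy

$$\mathbb P\big(|\langle x,e_r\rangle|>\tau\text{ for some point }x\text{ produced so far}\big)\le\frac1{8Q}.$$

With probability at least $7/8$, every point of every phase $i$ then has progress at most $r_i$. On this event, (a) and (b) show that the simulation coincides with the true run. Its output has progress at most $r_n<Q$. □

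**Proof of Theorem 3.** (i) Take $A=-(L_A/3)W$. By Lemma 8(iii), $A$ is $L_A$-Lipschitz. It is a nonnegative scalar function times the pseudomonotone operator $-V$, so it is quasimonotone. We have $Ap=0$, and Lemma 8(ii) gives (2). Also $\mathrm{res}=\theta/6$.

By (12) and Lemma 9, we can arrange that the output satisfies $|t_m|\le\tau$ with probability at least $7/8$. By Lemma 8(iv), such an output has either $f>\varepsilon$ or $\mathrm{res}=\mu/6>\delta$.

(iii) For $0<\eta\le1$, take $A_\eta=-(L_A/3)\max\{\theta,\eta\theta_0\}\hat V$. This operator is $L_A$-Lipschitz and vanishes exactly on $Z$. To check pseudomonotonicity, let $\langle A_\eta x,y-x\rangle\ge0$. Then $\langle A_\eta y,y-x\rangle\ge0$ follows from Lemma 8(i) if $x\notin Z$, and from Lemma 8(ii) if $x\in Z$.

For small $\eta$, the operator $A$ of part (i) is uniformly within the prescribed tolerance of $A_\eta$. Let the oracle return $A$. The residual of $A_\eta$ is at least $\theta/6$, so the argument of (i) applies.

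(ii) Reserve one basis vector $e_0$, not to be used in the chains. Let $\kappa$ be uniformly distributed on $\{2\eta i:1\le i\le2^{n'+3}\}$. Here $\eta>0$ is so small that $\|p\|^2+\kappa^2\le R^2$ for all these values. Put $\zeta(x)=\langle x,e_0\rangle-\kappa$, let $\psi(x)$ be the projection of $\zeta(x)$ onto $[-\eta,\eta]$, and define

$$\vartheta=\max\big\{\theta,\ \min\{\theta_0,(\eta-|\zeta|)_+\}\big\},\qquad T_1x=x+\vartheta(x)\hat V(x)-\psi(x)e_0 .$$

Then $T_1$ is $5$-Lipschitz and $\mathrm{Fix}(T_1)=Z\cap\{\zeta=0\}$. This set contains the minimizer $p+\kappa e_0$ of $f$. For $q\in\mathrm{Fix}(T_1)$, Lemma 8(ii) and $\vartheta\le\theta_0$ give

$$\langle T_1x-x,q-x\rangle\ge\vartheta(x)^2+\psi(x)\zeta(x)\ge\|T_1x-x\|^2 .$$

So $T_1$ is quasi-nonexpansive. Also $\mathrm{res}\ge\theta$.

Call a constraint query a *hit* if $|\zeta(x)|<\eta$. At any other query,

$$T_1x=x+W(x)-\eta\,\mathrm{sign}(\zeta(x))\,e_0.\tag{14}$$

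Answering all constraint queries by the right side of (14) defines a method with oracle $W$ whose seed includes $\kappa$. Choose the chain vectors for this method by Lemma 9.

Now fix the original seed. Until the first hit, the run depends on $\kappa$ only through the signs in (14). Hence fewer than $2^{n'}$ distinct points can occur as a first hit. Each of them is a hit for at most one value of $\kappa$. So a hit has probability at most $1/8$, and without a hit the simulated and true runs agree.

Therefore the true output satisfies $|t_m|\le\tau$ with probability at least $3/4$, on average over $\kappa$. The same bound then holds for some fixed $\kappa$. Lemma 8(iv) and (12) complete the proof. □

The next result shows that the bounds in (i) and (ii) are tight up to the factor $\ln b$.

**Proposition 1.** *Let $\mathcal H$, $C$ and $N$ be arbitrary, and let $a,b\ge1$. Assume (H1) with $g=0$, and let $A$ be $L_A$-Lipschitz. Suppose that a minimizer $p\in C$ of $f$ satisfies (2), $\|x_0-p\|\le R$, and $\|T_ix-p\|\le\|x-p\|$ for all $x$ and $i$. Then a deterministic method finds an $(\varepsilon,\delta)$-solution with $O(a\min\{a,b\})$ objective queries and $O(b^2)$ evaluations of $A$, $P_C$ and each $T_i$.*

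**Proof.** Define $U_0x$ as follows. If $\mathrm{res}(x)=\|x-T_ix\|$ for some $i$, put $U_0x=(x+T_ix)/2$. Otherwise project $x$ onto $\{y:\langle\xi,y-w\rangle\le0\}$, with $\xi$ and $w$ from Lemma 3. By that lemma and (2), this half-space contains $p$ and has distance at least $\mathrm{res}(x)/3$ from $x$. In both cases,

$$\|U_0x-p\|^2\le\|x-p\|^2-\mathrm{res}(x)^2/9.\tag{15}$$

*Case 1: $a\le b$.* In each round, apply $U_0$ until the current point $x$ has residual at most $\delta$. Record $x$, and move to $x-\nabla f(x)/L$. Smoothness and convexity give

$$\langle\nabla f(x),x-p\rangle\ge f(x)-f(p)+\|\nabla f(x)\|^2/(2L).$$

So the gradient step lowers the squared distance to $p$ by at least $2(f(x)-f(p))/L$. After $\lceil a^2\rceil$ rounds, the best recorded point has error at most $\varepsilon$. By (15), $U_0$ is applied at most $9b^2$ times in total.

*Case 2: $b<a$.* In each round, run $n=\lceil a/b\rceil$ iterations of Algorithm 1 from the current point $y$, with $M=1$ and without calling $U$. The proof of Lemma 7 then does not use (H2), and gives

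$$\Gamma_k\big(f(x_k)-f(p)\big)+\|z_k-p\|^2\le\|y-p\|^2\qquad(1\le k\le n).$$

As $x_n$ is a convex combination of the $z_k$, we get $\|x_n-p\|\le\|y-p\|$. Record $x_n$, and move to $y^+=(U_0x_n+z_n)/2$. By (15) and convexity,

$$\|y^+-p\|^2\le\|y-p\|^2-\tfrac1{18}\mathrm{res}(x_n)^2-\tfrac12\Gamma_n\big(f(x_n)-f(p)\big).$$

Here $\Gamma_n\varepsilon\ge\delta^2/4$. So the decrease exceeds $\delta^2/18$ unless $x_n$ is an $(\varepsilon,\delta)$-solution. After $\lceil18b^2\rceil$ rounds, output the recorded point with the least value of $f$ among those with residual at most $\delta$. The number of objective queries is $O(b^2n)=O(ab)$. □

## 5. An Application

Consider the constrained LASSO problem that motivates [1]. Let $\mathcal A$ be a blurring matrix, $\mathbf y$ the observed image and $\lambda>0$. Put

$$f(x)=\|\mathcal Ax-\mathbf y\|^2,\qquad g(x)=\lambda\|x\|_1,\qquad\omega(x)=\tfrac12\|x\|^2 .$$

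Then $L=2\|\mathcal A\|^2$, and the proximal step in Algorithm 1 is soft thresholding.

The constraints may be any that satisfy (H2). For example, $T_1$ may be a projection, and

$$Ax=\frac{Gx+h}{1+\|x\|},$$

where $G+G^{\mathsf T}$ is positive semidefinite. This operator is Lipschitz. It is pseudomonotone because it is a positive function times a monotone operator. The fractional operator used in [1] is defined only on a half-space, so (H2) does not cover it as it stands.

If $\Omega\neq\emptyset$, Corollary 1 gives an $(\varepsilon,\delta)$-solution with $\lceil2\sqrt2\,\|\mathcal A\|R/\sqrt\varepsilon\rceil$ products with each of $\mathcal A$ and $\mathcal A^{\mathsf T}$, for every $\delta\le R$. By Theorem 2, Algorithm 2 converges almost surely to the LASSO solution of least norm among those that satisfy the constraints.

## 6. Conclusions

For problem (1) with a Lipschitz gradient, pseudomonotone and nonexpansive constraints do not increase the order of the number of gradient evaluations. The accelerated rate can also be combined with strong convergence to the bilevel solution. Quasimonotone or quasi-nonexpansive constraints multiply the worst-case count by $\min\{a,b\}$, up to a logarithm, and can remove acceleration entirely. Thus no argument based only on the Minty inequality and quasi-nonexpansiveness can prove Corollary 1.

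Our method needs the constant $L$ and pseudomonotonicity on the whole space. It also uses the direction of $Ax$ even where $\|Ax\|$ is tiny, and Theorem 3(iii) shows that some sensitivity of this kind is unavoidable. We do not claim that the count $O(b^6)$ of constraint evaluations is optimal. Its best exponent remains open, as does the need for the factor $\ln b$ in Theorem 3.
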